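# Holonomy and accessibility for affine connection control systems at points with arbitrary velocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lewis and Murray characterized the accessibility of analytic affine connection control systems at zero velocity. Barbero Liñán extended their result to velocities in the symmetric closure of the inputs, assuming that the connection restricts to that distribution. We remove this assumption and treat velocities outside the symmetric closure. For systems that are configuration accessible at rest, we describe the accessibility distribution at every velocity by a holonomy algebra and a space of quadratic maps. Every choice of linear and quadratic generators is realized by a Riemannian system. When the symmetric closure has codimension one, the only obstruction to accessibility outside it is a conserved momentum. For arbitrary analytic systems we obtain a reduction valid at every state, and a finite test valid at every velocity over a generic configuration.

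## I. Introduction

An **affine connection control system (ACCS)** $\Sigma=(Q,\nabla,\mathscr Y,U)$ consists of an $n$-dimensional manifold $Q$, an affine connection $\nabla$, input vector fields $\mathscr Y=\{Y_1,\dots,Y_r\}$ and a control set $U\subset\mathbb R^r$ [2]. Its trajectories solve $\nabla_{\gamma'}\gamma'=u^aY_a(\gamma)$. On the tangent bundle $\tau\colon TQ\to Q$ this equation reads

$$\Upsilon'=Z(\Upsilon)+u^aY_a^V(\Upsilon),\tag{1.1}$$

where $Z$ is the geodesic spray and $Y_a^V$ is the vertical lift of $Y_a$.

Let $\mathscr S$ be the smallest real vector space of vector fields that contains $\mathscr Y$ and is closed under the symmetric product $\langle X:W\rangle=\nabla_XW+\nabla_WX$. Three distributions govern accessibility:

$$\mathcal D_q=\{X(q)\mid X\in\mathscr S\},\qquad \mathcal F_q={\rm Lie}^{(\infty)}(\mathscr S)_q,\qquad \mathcal L_{v_q}={\rm Lie}^{(\infty)}(Z,\mathscr Y^V)_{v_q}.$$

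The first is the symmetric closure ${\rm Sym}^{(\infty)}(\mathscr Y)$, and the last is the accessibility distribution.

In [3], $\mathcal L_{0_q}$ was computed from $\mathcal D_q$ and $\mathcal F_q$. In [1, Theorem 4.5], accessibility and configuration accessibility were characterized for $v_q\in\mathcal D_q$, provided that $\nabla$ restricts to $\mathcal D$. That paper asks for the removal of both hypotheses and suggests that infinitesimal holonomy should be involved. Nonzero velocities also appear in [12], which studies how to stop systems underactuated by one control.

If $\mathcal D_q=T_qQ$, the system is easily seen to be accessible from every velocity at $q$. Otherwise it is accessible from none of the velocities covered by [1]. Accessibility gained through motion therefore occurs only outside $\mathcal D$. Our main result, Theorem 4.5, covers such velocities and does not assume that $\nabla$ restricts to $\mathcal D$ or that any rank is constant.

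- If $\mathcal F_q=T_qQ$, accessibility from any $v_q$ is decided by explicit linear and quadratic vector fields on the vector space $T_qQ/\mathcal D_q$.
- If $\dim\mathcal D_q=n-1$, accessibility from $v_q\notin\mathcal D_q$ is equivalent to the absence of a conserved momentum.
- In general, the rank condition reduces to one over a slice transverse to $\mathcal F_q$. Over generic configurations, brackets of length bounded in terms of $n$ suffice at all velocities.

Section II collects the background. Section III constructs primitive brackets for an arbitrary system. Section IV evaluates them and proves the main theorem. Section V gives a mechanical example and two families that show the sharpness of the results.

Manifolds are second countable, and all geometric objects are real analytic. Connections may have torsion. The control set is almost proper, that is, $0\in{\rm conv}(U)$ and ${\rm aff}(U)=\mathbb R^r$. Repeated upper and lower indices are summed.

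## II. Notation and preliminary results

### A. Leaves and accessibility

Let $\mathcal R(v_q,\le t)$ be the set of states reachable from $v_q$ by (1.1) in time at most $t$. The system is **accessible from $v_q$** if this set has nonempty interior for every $t>0$. It is **configuration accessible from $v_q$** if the same holds for $\tau(\mathcal R(v_q,\le t))$.

**Theorem 2.1** ([6], [7]). *A Lie algebra $\mathfrak l$ of analytic vector fields partitions the manifold into connected immersed analytic submanifolds, called leaves, whose tangent space at each point $x$ is $\mathfrak l(x)$. For every $t>0$, the set $\mathcal R(v_q,\le t)$ lies in the leaf $O_{v_q}$ of $\mathcal L$ through $v_q$ and has nonempty interior in it.*

Call a local analytic vector field **tangent to $\mathfrak l$** if its value at each point $x$ of its domain lies in $\mathfrak l(x)$. Such a field restricts to every leaf, which gives the following principle.

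**(T)** *Tangent fields are closed under brackets and under linear combinations with analytic coefficients, and their flows preserve the leaves. In particular, two Lie algebras span the same distribution if the generators of each are tangent to the other.*

**Proposition 2.2.** *$\Sigma$ is accessible from $v_q$ if and only if $\mathcal L_{v_q}=T_{v_q}TQ$. It is configuration accessible from $v_q$ if and only if $\tau|O_{v_q}$ is a submersion at some point, and such points are then dense in $O_{v_q}$. Both properties depend only on the leaf.*

*Proof.* The first claim follows from Theorem 2.1. The critical points of $\tau|O_{v_q}$ form an analytic subset of a connected manifold. If every point is critical, then $\tau(O_{v_q})$ has measure zero by Sard's theorem. Otherwise the regular points are dense, so they meet the relative interior of each $\mathcal R(v_q,\le t)$. ∎

### B. The accessibility distribution at zero velocity

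**Theorem 2.3** ([3], [2, Chapter 7]). *In the natural splitting of $T_{0_q}TQ$ into horizontal and vertical parts, $\mathcal L_{0_q}=\mathcal F_q\oplus\mathcal D_q$. The system is accessible from $0_q$ if and only if $\mathcal D_q=T_qQ$. It is configuration accessible from $0_q$ if and only if $\mathcal F_q=T_qQ$.*

### C. On the restriction hypothesis

A connection **restricts** to $\mathcal D$ if $\nabla_XW$ is a section of $\mathcal D$ for every section $W$ of $\mathcal D$ and every vector field $X$ [5]. Where the rank is constant, this hypothesis does not constrain the dynamics.

**Proposition 2.4.** *If $\mathcal D$ has constant rank near $q$, then some connection near $q$ has spray $Z$ and restricts to $\mathcal D$.*

*Proof.* Let $P$ be a local projection of $TQ$ onto $\mathcal D$, and define the tensor $b(X,W)=(I-P)\nabla_X(PW)$. It is skew on $\mathcal D\times\mathcal D$ because $\mathscr S$ is closed under the symmetric product. Hence
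$$\Lambda(X,W)=-b(X,W)+b(W,X)+b(PX,PW)$$
is skew, and $\nabla+\Lambda$ has spray $Z$. For a section $W$ of $\mathcal D$,
$$(I-P)\big(\nabla_XW+\Lambda(X,W)\big)=b(W,PX)+b(PX,W)=0.\qquad∎$$

## III. Primitive brackets at arbitrary velocity

Use natural coordinates $(q^i,v^i)$. A vector field on $TQ$ has **degree $d$** if its components along $\partial/\partial q^i$ and $\partial/\partial v^i$ are homogeneous polynomials in $v$ of degrees $d$ and $d+1$, respectively. Degrees add under brackets. Vertical lifts have degree $-1$, and $Z$ has degree $1$.

For a vector field $X$ on $Q$, put $X^\sigma=[X^V,Z]$. In coordinates,

$$X^\sigma=X^i\frac{\partial}{\partial q^i}-\Big(\frac{\partial X^k}{\partial q^j}+(\Gamma^k_{ij}+\Gamma^k_{ji})X^i\Big)v^j\frac{\partial}{\partial v^k}.$$

Thus $X^\sigma$ has degree $0$, projects to $X$, and satisfies the identity of [3]

$$[X^\sigma,W^V]=\langle X:W\rangle^V.\tag{3.1}$$

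Acting on functions polynomial in the velocities, $X^\sigma$ is the symmetric Lie derivative studied in [9].

By (3.1), $X^V$ and $X^\sigma$ belong to ${\rm Lie}^{(\infty)}(Z,\mathscr Y^V)$ for every $X\in\mathscr S$. In particular,

$$\mathcal D_q=T_qQ\ \Longrightarrow\ \mathcal L_{v_q}=T_{v_q}TQ\quad\text{for all }v_q\in T_qQ.\tag{3.2}$$

The horizontal spaces of $\nabla$ need not lie in $\mathcal L$, so we build others from the fields $X^\sigma$. The idea of using a connection tangent to the leaves comes from singular foliations, see [10, Proposition 1.4] and [11]. Here it can be chosen linear in the velocities, so that one construction serves a whole fibre of $TQ$.

Fix $q\in Q$ and let $p=\dim\mathcal F_q$.

1. Choose iterated Lie brackets $X_1,\dots,X_p$ of elements of $\mathscr S$ whose values at $q$ form a basis of $\mathcal F_q$.
2. Let $\zeta_i$ be the bracket obtained from $X_i$ by replacing each factor $X$ with $X^\sigma$. It has degree $0$, projects to $X_i$, and is tangent to $\mathcal L$.
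3. Choose coordinates $(y,x)\in\mathbb R^p\times\mathbb R^{n-p}$ centred at $q$, on a neighbourhood $N$ where the matrix $(X_iy^j)$ is invertible. Call $S=\{y=0\}$ the **slice**.
4. Define $\xi_1,\dots,\xi_p$ on $TN$ by $\zeta_i=(X_iy^j)\xi_j$, and set $\beta=Z-(Zy^i)\xi_i$.

The fields $\xi_i$ have degree $0$ and satisfy $\xi_iy^j=\delta_i^j$. The **primitive brackets** are the fields

$${\rm ad}_{\xi_{i_1}}\cdots{\rm ad}_{\xi_{i_l}}\eta,\qquad l\ge0,\tag{3.3}$$

where $\eta$ is $X^V$ with $X\in\mathscr S$, or $[\xi_i,\xi_j]$, or $\beta$. They have degrees $-1$, $0$ and $1$, respectively. Let $\mathfrak g$ be the Lie algebra they generate.

**Theorem 3.1.** *The elements of $\mathfrak g$ annihilate $y^1,\dots,y^p$, and for every $w\in TN$,*
$$\mathcal L_w={\rm span}\{\xi_1(w),\dots,\xi_p(w)\}\oplus\mathfrak g(w).$$

*Proof.* Each of $X^V$, $[\xi_i,\xi_j]$ and $\beta$ annihilates every $y^k$. This property is preserved by ${\rm ad}_{\xi_i}$, because $\xi_iy^k$ is constant, and by brackets between fields that have it. This proves the first claim and shows that the sum is direct.

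The family (3.3) is stable under each ${\rm ad}_{\xi_i}$ and contains $[\xi_i,\xi_j]$. Hence $\mathfrak m={\rm span}_{\mathbb R}\{\xi_i\}+\mathfrak g$ is a Lie algebra. It is generated by the fields $\xi_i$, $X^V$ and $\beta$, all of which are tangent to $\mathcal L$. Conversely, $Y_a^V$ and $Z=\beta+(Zy^i)\xi_i$ are tangent to $\mathfrak m$. Now apply (T). ∎

## IV. Description of the accessibility distribution

### A. On systems that are configuration accessible at rest

Suppose that $\mathcal F_q=T_qQ$. Then $y$ is a full coordinate system, and

$$\xi_i=\frac{\partial}{\partial y^i}-\hat\Gamma^k_{ij}v^j\frac{\partial}{\partial v^k}$$

are the horizontal lifts of the coordinate fields for an affine connection $\hat\nabla$ on $N$.

This connection can be computed on $Q$ from symmetric products alone. Indeed, $(\hat\nabla_{X_i}W)^V=[\zeta_i,W^V]$. By (3.1), $\hat\nabla_{X_i}$ is therefore the iterated commutator of the operators $\langle X:\cdot\,\rangle$ that corresponds to the bracket $X_i$. For example, if $X_i=[X,X']$ with $X,X'\in\mathscr S$, then

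$$\hat\nabla_{X_i}W=\langle X:\langle X':W\rangle\rangle-\langle X':\langle X:W\rangle\rangle.$$

Write $\hat\nabla_i$ for covariant differentiation along $\partial/\partial y^i$, and $\hat R_{ij}$ for the curvature endomorphism $\hat R(\partial/\partial y^i,\partial/\partial y^j)$. Let $B$ be the symmetric part of the tensor $\hat\nabla-\nabla$. With $l\ge0$ and all indices arbitrary, define

$$\mathfrak h_q={\rm span}\{(\hat\nabla_{i_1}\cdots\hat\nabla_{i_l}\hat R_{ij})(q)\},\qquad \mathfrak b_q={\rm span}\{(\hat\nabla_{i_1}\cdots\hat\nabla_{i_l}B)(q)\}.$$

The space $\mathfrak h_q$ is the infinitesimal holonomy algebra of $\hat\nabla$ [8, Chapter III, §9]. The space $\mathfrak b_q$ consists of symmetric bilinear maps $T_qQ\times T_qQ\to T_qQ$. Both are finite-dimensional.

Choose a complement $E$ of $\mathcal D_q$ in $T_qQ$, and let $\pi\colon T_qQ\to E$ be the projection along $\mathcal D_q$. Let $\mathfrak k_q$ be the Lie algebra of polynomial vector fields on $E$ generated by

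$$e\mapsto\pi Ae,\qquad e\mapsto\pi C(d,e),\qquad e\mapsto\pi C(e,e),\tag{4.1}$$

where $A\in\mathfrak h_q$, $C\in\mathfrak b_q$ and $d\in\mathcal D_q$.

**Proposition 4.1.** *Assume $\mathcal F_q=T_qQ$. In the splitting of $T_{v_q}TQ$ into horizontal and vertical parts defined by $\hat\nabla$,*
$$\mathcal L_{v_q}=T_qQ\oplus\big(\mathcal D_q\oplus\mathfrak k_q(\pi v_q)\big)\qquad\text{for every }v_q\in T_qQ.$$

*Proof.* By Theorem 3.1, $\mathcal L_{v_q}$ is the sum of the horizontal space and $\mathfrak g(v_q)$, and the fields in $\mathfrak g$ are vertical. They restrict to a Lie algebra $\mathfrak g_q$ of vector fields on the vector space $T_qQ$.

For a symmetric tensor field $T$ of type $(1,k)$, let $T^V$ be the vertical field $v\mapsto T(v,\dots,v)$. The coordinate expression of $\xi_i$ gives

$$[\xi_i,T^V]=(\hat\nabla_iT)^V,\qquad[\xi_i,\xi_j]=-\hat R_{ij}^V,\qquad\beta=B^V.$$

By Theorem 2.3, $\mathfrak g_q(0)=\mathcal D_q$. Since $\mathfrak g$ contains $X^V$ for $X\in\mathscr S$, the constant fields in $\mathfrak g_q$ are exactly the elements of $\mathcal D_q$. Therefore $\mathfrak g_q$ is generated by these constants and the fields $v\mapsto Av$ and $v\mapsto C(v,v)$, with $A\in\mathfrak h_q$ and $C\in\mathfrak b_q$.

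Bracketing with constants $d,d'\in\mathcal D_q$ shows that $\mathfrak g_q$ contains the linear field $v\mapsto C(d,v)$ and the constants $Ad$ and $C(d,d')$. These constants must lie in $\mathcal D_q$. For $v=d+e$ with $e\in E$, we thus have, modulo $\mathcal D_q$,

$$Av\equiv\pi Ae,\qquad C(d',v)\equiv\pi C(d',e),\qquad C(v,v)\equiv\pi C(e,e)+2\pi C(d,e).\tag{4.2}$$

Extend each $G\in\mathfrak k_q$ to $T_qQ$ by $v\mapsto G(\pi v)$. These extensions commute with the constants in $\mathcal D_q$, so $\mathcal D_q\oplus\mathfrak k_q$ is a Lie algebra.

Every $\mathcal D_q$-valued field is tangent both to this algebra and to $\mathfrak g_q$. The term $\pi C(d,e)$ in (4.2) is a combination of fields of the second type in (4.1), with the coordinates of $d$ as coefficients. Hence (4.2) shows that the generators of each algebra are tangent to the other. By (T), $\mathfrak g_q(v)=\mathcal D_q\oplus\mathfrak k_q(\pi v)$. ∎

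The subspace $\mathcal D_q\oplus\mathfrak k_q(\pi v_q)$ is the vertical part of $\mathcal L_{v_q}$, so it does not depend on the choices made. In codimension two, no brackets of the generators are needed.

**Corollary 4.2.** *Assume $\mathcal F_q=T_qQ$ and $\dim\mathcal D_q=n-2$. Then $\Sigma$ is accessible from $v_q$ if and only if both of the following hold:*

1. *$\det(G_1,G_2)$ is not identically zero on $E$ for some generators $G_1,G_2$ in (4.1);*
2. *$\det(e,G(e))\ne0$ at $e=\pi v_q$ for some generator $G$ in (4.1).*

*Consequently, the velocities at $q$ from which $\Sigma$ is not accessible form either all of $T_qQ$ or the union of $\mathcal D_q$ and at most three hyperplanes.*

*Proof.* Suppose that 1 fails and $\mathfrak k_q\neq0$. On the dense open set where a fixed nonzero generator does not vanish, every element of $\mathfrak k_q$ is a multiple of it. By continuity, $\dim\mathfrak k_q(e)\le1$ everywhere. If 2 fails, homogeneity makes every generator tangent to $\mathbb Re$, and again $\dim\mathfrak k_q(e)\le1$.

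If both hold, the integral curve of $G$ through $e$ meets infinitely many lines through the origin. It therefore meets the set where the homogeneous polynomial $\det(G_1,G_2)$ is nonzero, so the leaf through $e$ is open.

Finally, under 1, some $\det(e,G(e))$ is a nonzero homogeneous polynomial of degree at most three. It vanishes on at most three lines. ∎

### B. On symmetric closures of codimension one

A **conserved momentum at $q$** is a one-form $\theta$ defined near $q$ such that

$$\theta_q\ne0,\qquad\theta(Y_a)=0\ \text{ for all }a,\qquad(\nabla_v\theta)(v)=0\ \text{ for all }v.$$

The function $\tilde\theta(v)=\theta(v)$ is then annihilated by $Z$ and by each $Y_a^V$.

Suppose for the moment that $\mathcal D=\ker\theta$ near $q$, for a nowhere vanishing one-form $\theta$. For $X\in\mathscr S$ we have $(\nabla_X\theta)(X)=-\frac12\theta(\langle X:X\rangle)=0$. A quadratic form that vanishes on $\ker\theta$ is divisible by $\theta$. Hence there is a unique analytic one-form $\alpha$ with

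$$(Z\tilde\theta)(v)=(\nabla_v\theta)(v)=\alpha(v)\,\theta(v).\tag{4.3}$$

**Proposition 4.3.** *Let $\dim\mathcal D_q=n-1$ and $v_q\notin\mathcal D_q$. Then $\Sigma$ is configuration accessible from $v_q$. It is accessible from $v_q$ if and only if there is no conserved momentum at $q$. If $\mathcal D$ has constant rank near $q$, this holds if and only if the germ of $d\alpha$ at $q$ is nonzero.*

*Proof.* Choose $W_1,\dots,W_{n-1}\in\mathscr S$ spanning $\mathcal D_q$. The $2n-1$ fields $W_i^V$, $W_i^\sigma$, $Z$ are independent near $v_q$, and at $v_q$ their projections span $T_qQ$. This gives configuration accessibility. If a conserved momentum $\theta$ exists, then $\mathcal L_{v_q}\subset\ker d\tilde\theta\neq T_{v_q}TQ$, so accessibility fails.

Conversely, suppose that accessibility fails. The leaf $O_{v_q}$ has dimension $2n-1$, and its projection contains a neighbourhood of $q$. By (3.2), $\mathcal D$ has rank $n-1$ near $q$, so (4.3) is available.

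Near $v_q$ put $\rho=\log|\tilde\theta|$ and $\omega=d\rho-\tau^*\alpha$. Then $\omega(W_i^V)=0$, and $\omega(Z)=0$ by (4.3). Moreover,

$$\omega(W_i^\sigma)=-d\omega(W_i^V,Z)=(\tau^*d\alpha)(W_i^V,Z)=0.$$

Thus $\ker\omega\subset\mathcal L$ near $v_q$, with equality at $v_q$.

Complete $(q^1,\dots,q^n,\rho)$ to coordinates on $TQ$. The fields $\partial_i+\alpha_i\partial_\rho$ lie in $\ker\omega$, so they are tangent to $\mathcal L$. By (T), so are their iterated brackets

$$\big(\partial_{k_1}\cdots\partial_{k_l}(\partial_i\alpha_j-\partial_j\alpha_i)\big)\,\partial_\rho.$$

Since $\partial_\rho\notin\mathcal L_{v_q}$, all these coefficients vanish at $q$. By analyticity, $d\alpha=0$ near $q$. If $\alpha=d\phi$, then (4.3) shows that $\exp(-\phi)\theta$ is a conserved momentum.

For the last claim, we have just seen that $d\alpha=0$ produces a conserved momentum. Conversely, a conserved momentum annihilates $\mathscr S$ by (3.1), so it equals $f\theta$ with $f(q)\ne0$. Then $df+f\alpha=0$, and $d\alpha=0$ near $q$. ∎

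### C. On the number of brackets required

For polynomial systems, bounds on the length of the brackets required are given in [13], and stopping criteria in [14]. An ACCS is polynomial only in the velocities, and Section V-C shows that no bound in terms of $n$ holds at all configurations. We obtain one at generic configurations by applying the classical multiplicity argument of zero estimates (cf. [15]) over a field of meromorphic germs.

**Proposition 4.4.** *Let $\nu=(4n^2+2n)^{(n+1)!}$. Every point of $Q$ has a connected neighbourhood carrying an analytic function $h\not\equiv0$ with the following property. If $h(q)\ne0$, then for every $v_q\in T_qQ$ the brackets of $Z,Y_1^V,\dots,Y_r^V$ of length at most $\nu$ span $\mathcal L_{v_q}$.*

*Proof.* Let $\mathcal O$ be the ring of analytic germs at the given point, and let $K$ be its fraction field. Each generator $\eta\in\{Z,Y_a^V\}$ is a derivation of $K[v]=K[v^1,\dots,v^n]$. It suffices to consider brackets $[\eta_j,[\dots,[\eta_2,\eta_1]\dots]]$, which we regard as columns in $\mathcal O[v]^{2n}$.

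Fix $1\le s\le2n$. Let $I_j\subset K[v]$ be the ideal generated by the $s\times s$ minors of the brackets of length at most $j$. These minors have degree at most $2n(j+1)$. If $J_\eta$ is the Jacobian matrix of $\eta$, then

$$[\eta,\zeta]=\eta(\zeta)-J_\eta\zeta.\tag{4.4}$$

Differentiating the components of $\zeta_1\wedge\dots\wedge\zeta_s$ and using (4.4) gives $\eta I_j\subset I_{j+1}$. Call a prime ideal *bad* if it fails to contain some $I_j$.

*Step 1: a bad prime $\mathfrak p\supset I_{2n}$ is not stable under all the generators $\eta$.* Suppose it is stable, and let $F$ be the fraction field of $K[v]/\mathfrak p$. Then (4.4) defines additive operators on $F^{2n}$ that satisfy the Leibniz rule. The $F$-spans of the brackets of length at most $j$ therefore stop growing at their first repetition, and so are constant for $j\ge2n$. Their dimension is less than $s$. Hence $\mathfrak p$ contains every $I_j$, a contradiction.

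*Step 2.* Put $j_1=2n$, $b_c=2n(j_c+1)$ and $j_{c+1}=j_c+b_c^{\,c}$. We show by induction that *every bad prime containing $I_{j_c}$ has height at least $c$*. For $c=1$ this follows from Step 1, since the zero ideal is stable.

Assume the claim for $c$, and suppose that a bad prime $\mathfrak p\supset I_{j_{c+1}}$ has height exactly $c$. Every prime inside $\mathfrak p$ is bad, so $\mathfrak p$ is minimal over $I_{j_c}$.

Bézout's inequality states that if an ideal $I$ is generated in degree at most $b$, and $\mathfrak p$ is a minimal prime of $I$ of height $c$, then $(K[v]/I)_{\mathfrak p}$ has length at most $b^c$ (see [15]). With $\ell=b_c^{\,c}$, this gives $\mathfrak p^\ell\subset I_{j_c}K[v]_{\mathfrak p}$.

By Step 1 there are $f\in\mathfrak p$ and a generator $\eta$ with $\eta f\notin\mathfrak p$. Choose $g\notin\mathfrak p$ with $gf^\ell\in I_{j_c}$. Then $\eta^\ell(gf^\ell)\in I_{j_{c+1}}\subset\mathfrak p$. However,

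$$\eta^\ell(gf^\ell)\equiv\ell!\,g\,(\eta f)^\ell\not\equiv0\pmod{\mathfrak p}.$$

This contradiction completes the induction.

Heights in $K[v]$ are at most $n$, so no bad prime contains $I_{j_{n+1}}$. Since $b_{c+1}=b_c+2nb_c^{\,c}\le b_c^{\,c+1}$, we have $j_{n+1}\le\nu$. Thus $I_j\subset\sqrt{I_\nu}$ for all $j$.

*Step 3.* The ring $\mathcal O[v]$ is Noetherian. Hence, for some $j_*$, the brackets of length $j_*+1$ are $\mathcal O[v]$-combinations of shorter ones. These finitely many identities hold over a neighbourhood. By the Leibniz rule, the brackets of length at most $j_*$ span $\mathcal L$ on every fibre over that neighbourhood.

Clear denominators in the inclusions $I_{j_*}\subset\sqrt{I_\nu}$, for all $s$. We obtain $0\neq h\in\mathcal O$ and $k\ge1$ such that, for each $s\times s$ minor $\mu$ generating $I_{j_*}$, the product $h\mu^k$ is an $\mathcal O[v]$-combination of the $s\times s$ minors generating $I_\nu$. On a smaller neighbourhood, the two families of brackets then have the same rank wherever $h\ne0$. ∎

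### D. Characterization of accessibility

**Theorem 4.5.** *Let $\Sigma$ be an analytic ACCS and let $v_q\in TQ$.*

1. *Let $p$, $S$ and $\mathfrak g$ be as in Section III. Then $\Sigma$ is accessible from $v_q$ if and only if $\dim\mathfrak g(v_q)=2n-p$. It is configuration accessible from $v_q$ if and only if the projection to $S$ of the leaf of $\mathfrak g$ through $v_q$ is a submersion at some point.*
2. *If $\mathcal F_q=T_qQ$, then $\Sigma$ is configuration accessible from $v_q$. It is accessible from $v_q$ if and only if $\mathfrak k_q(\pi v_q)=E$, where $\mathfrak k_q$ is generated by the linear and quadratic fields (4.1).*
3. *If $\dim\mathcal D_q=n-1$ and $v_q\notin\mathcal D_q$, then $\Sigma$ is configuration accessible from $v_q$. It is accessible from $v_q$ if and only if there is no conserved momentum at $q$.*
4. *If $v_q\in\mathcal D_q$, then $\mathcal L_{v_q}$ has vertical part $\mathcal D_q$ and projection $\mathcal F_q$. The system is accessible from $v_q$ if and only if $\mathcal D_q=T_qQ$, and configuration accessible from $v_q$ if and only if $\mathcal F_q=T_qQ$.*
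5. *For $q$ in an open dense subset of $Q$ of full measure, and for every $v_q\in T_qQ$, the system is accessible from $v_q$ if and only if the brackets of length at most $(4n^2+2n)^{(n+1)!}$ span $T_{v_q}TQ$.*

*Proof.* The first claim of item 1 follows from Theorem 3.1 and Proposition 2.2. For the second, let $O=O_{v_q}$, and let $O'\subset O\cap\tau^{-1}(S)$ be the leaf of $\mathfrak g$ through $v_q$. At points of $O'$, Theorem 3.1 gives
$${\rm rank}(\tau|O)=p+{\rm rank}(\tau|O').$$
This proves sufficiency.

For necessity, consider the composition of flows
$$(t,w)\mapsto\Phi^{\xi_1}_{t_1}\circ\dots\circ\Phi^{\xi_p}_{t_p}(w).$$
By Theorem 3.1, it is a local diffeomorphism from $\mathbb R^p\times O'$ to $O$ at $(0,v_q)$. If $\tau|O$ has regular points, they are dense, so one lies in the image of this map. The flows preserve $O$ and cover local diffeomorphisms of $Q$, so they preserve the rank of $\tau|O$. Hence $O'$ also contains a regular point of $\tau|O$.

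Items 2, 3 and 5 follow from Propositions 4.1, 4.3 and 4.4, together with Proposition 2.2.

For item 4, choose $X\in\mathscr S$ with $X(q)=v_q$. The time-one flow of $X^V$ sends $0_q$ to $v_q$, preserves the leaves and translates each fibre. The claims follow from Theorem 2.3 and Proposition 2.2. ∎

Item 4 is a direct consequence of [3] and is close to the decomposition in [4]. It already contains [1, Theorem 4.5]. Indeed, if $\mathcal D$ has constant rank $k$, then $\mathcal L_{v_q}\subset T_{v_q}\mathcal D$ by [1, Corollary 3.2], and these spaces have dimensions $p+k$ and $n+k$. The condition $\mathcal L_{v_q}=T_{v_q}\mathcal D$ of [1] is therefore equivalent to $\mathcal F_q=T_qQ$.

## V. Examples

We shall use a consequence of (T). Suppose that $\partial_x$ and a field $\sum_kx^kW_k$ are tangent to $\mathcal L$, where the sum is finite and the $W_k$ are independent of the coordinate $x$. Then each $W_k$ is tangent to $\mathcal L$, by repeated bracketing with $\partial_x$ and descending induction on $k$. In this section, superscripts on coordinates denote powers.

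### A. Puck pulled by a cable

A puck of unit mass slides in the plane. It is pulled by a cable that leaves a fixed drum of radius $c\ge0$ tangentially. Put $\mathbf n=(\cos\varphi,\sin\varphi)$ and $\mathbf t=(-\sin\varphi,\cos\varphi)$, and write the position as $c\,\mathbf n+\ell\,\mathbf t$ with $\ell>0$.

The input field is $Y=\mathbf t=\partial_\ell$, with $U=[-1,0]$. Since $\nabla_YY=0$, we have $\mathcal D=\mathcal F=\mathbb RY$. At rest, the system is not even configuration accessible.

Take $\theta(v)=\mathbf n\cdot v=-\ell\dot\varphi$. Its derivative along a free motion is $\dot\varphi(c\dot\varphi+\dot\ell)$, so

$$\alpha=-\frac{c\,d\varphi+d\ell}{\ell},\qquad d\alpha=\frac{c}{\ell^2}\,d\ell\wedge d\varphi.$$

If $c>0$, the system is accessible exactly from the velocities that are not parallel to the cable. If $c=0$, it is nowhere accessible, and the conserved momentum $\ell\theta$ is the angular momentum up to sign.

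### B. Riemannian systems with prescribed generators

The linear and quadratic test in Theorem 4.5 cannot be narrowed, even for Levi-Civita connections with two inputs.

**Proposition 5.1.** *Let $\mathfrak k$ be generated by finitely many linear vector fields $A_1,A_2,\dots$ and homogeneous quadratic vector fields $B_1,B_2,\dots$ on $\mathbb R^m$. There is a two-input ACCS, defined by the Levi-Civita connection of an analytic Riemannian manifold of dimension $m+2$, with $\mathcal F=TQ$ and with the following property. In a trivialization $TQ/\mathcal D\simeq Q\times\mathbb R^m$, the vertical part of $\mathcal L_v$ modulo $\mathcal D$ is $\mathfrak k(e)$, where $e$ is the class of $v$.*

*Proof.* Use positions $(x,y,z)\in\mathbb R\times\mathbb R\times\mathbb R^m$ with conjugate momenta $(p_x,p_y,e)$. Set

$$a(x)=(x,x^2,\dots,x^m),\qquad A(x)=\sum_jx^{m+j}A_j,\qquad b(x,e)=\sum_jx^jB_j(e),$$

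$$s=p_y+a(x)\cdot e-z\cdot A(x)e,\qquad H=\tfrac12\big(p_x^2+s^2+|e|^2\big)-z\cdot b(x,e).$$

Over a neighbourhood $Q$ of the origin, $H$ is a positive definite quadratic form in the momenta. It defines a metric, with which we identify $TQ$ and $T^*Q$. Take ${\rm grad}\,x$ and ${\rm grad}\,y$ as inputs.

In the coordinates $(x,y,z,p_x,s,e)$, their vertical lifts are $\partial_{p_x}$ and $\partial_s$. Modulo these two fields, Hamilton's equations give $Z\equiv p_x\partial_x+sW+G$, where

$$W=\partial_y+\big(a(x)-A(x)^Tz\big)\cdot\partial_z+A(x)e\cdot\partial_e,$$

$$G=\big(e-\partial_e(z\cdot b)\big)\cdot\partial_z+b(x,e)\cdot\partial_e.$$

The field $p_x\partial_x+sW+G$ is thus tangent to $\mathcal L$. Bracketing it with $\partial_{p_x}$ and $\partial_s$ shows that $\partial_x$ and $W$ are tangent, and hence so is $G$. The coefficients of the powers of $x$ in $W$, and then in $G$, show that all the fields

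$$\partial_{p_x},\quad\partial_s,\quad\partial_x,\quad\partial_y,\quad\partial_{z_i},\quad A_je\cdot\partial_e,\quad B_j(e)\cdot\partial_e$$

are tangent to $\mathcal L$. Conversely, $Z$ is a combination of these fields. By (T),

$$\mathcal L={\rm span}\{\partial_x,\partial_y,\partial_{z_i},\partial_{p_x},\partial_s\}\oplus\mathfrak k(e).$$

At zero velocity, Theorem 2.3 now gives $\mathcal F=TQ$ and $\mathcal D=\{e=0\}$. ∎

In particular, the holonomy algebra $\mathfrak h_q$ alone does not generate enough directions. Take $m=1$, no linear generators, and $B_1(e)=e^2$. For $X\in\mathscr S$ we have $X^Ve=0$ and $X^\sigma e=X^V(xe^2)=0$. Thus each $\xi_i$ annihilates $e$, and $\mathfrak h_q$ acts trivially on $T_qQ/\mathcal D_q$. Nevertheless, the system is accessible from every velocity outside $\mathcal D$.

The number three in Corollary 4.2 is also attained. Take $m=2$, $A_1=I$ and $B_1(e)=(e_1^2,e_2^2)$. Then $\det(e,B_1(e))=e_1e_2(e_2-e_1)$.

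### C. A parallel input with a prescribed cone of exceptional velocities

Let $m\ge2$, and let $f$ be a nonzero homogeneous polynomial of degree $\delta\ge1$ on $\mathbb R^m$. On $Q=\mathbb R\times\mathbb R^m$ consider

$$\ddot y=u,\qquad\ddot x_i=y^i f(x)\,|\dot x|^2,\qquad i=1,\dots,m.\tag{5.1}$$

The torsion-free connection of (5.1) satisfies $\nabla\partial_y=0$. It therefore restricts to $\mathcal D=\mathcal F=\mathbb R\partial_y$, as required in [1].

**Proposition 5.2.** *System (5.1) is accessible from the velocity $(\dot y,\dot x)=(s,e)$ at the origin if and only if $f(e)\ne0$.*

*Proof.* If $f(e)=0$, then $x(t)=te$ for every control, by uniqueness of solutions. So accessibility fails.

The field $\partial_y=[\partial_{\dot y},Z]$ is tangent to $\mathcal L$. Hence so are the coefficients $f(x)|\dot x|^2\partial_{\dot x_i}$ of the positive powers of $y$ in $Z$. On the open set where $f(x)|\dot x|^2\ne0$, all vertical coordinate fields are therefore tangent to $\mathcal L$. Together with their brackets with $Z$, they span $TTQ$ there.

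If $f(e)\ne0$, the geodesic with the given initial velocity satisfies $f(x(t))=t^\delta f(e)+O(t^{\delta+1})$ and $\dot x(t)\neq0$ for small $t$. It enters that open set, so its leaf is open. ∎

Take $m=2$, and let $f$ be a product of $\delta$ pairwise nonproportional linear forms. The exceptional velocities then form $\delta$ planes in $T_0\mathbb R^3$. Linear and quadratic generators allow at most three, by the proof of Corollary 4.2. So a criterion of the form given in item 2 of Theorem 4.5 cannot hold for all systems.

Moreover, the spray of (5.1) differs from the flat spray by terms that vanish to order $\delta$ at $x=0$. A bracket of length at most $\delta$ involves at most $\delta-1$ derivatives. Over the origin, these brackets therefore agree with those of the flat system and span at most three dimensions. Since $\delta$ is arbitrary, the exceptional configurations in item 5 cannot be removed, whatever bound in terms of $n$ is used.

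## VI. Conclusions and future work

### A. Conclusions

Theorem 4.5 extends the characterization in [1] to connections that do not restrict to the symmetric closure and to velocities outside it. For systems that are configuration accessible at rest, holonomy enters as anticipated in [1]. The relevant connection is built from symmetric products, and its holonomy must be supplemented by quadratic terms. Proposition 5.1 shows that every rank condition of this form occurs for a Riemannian system.

### B. Future work

Suppose that $\mathcal F_q\ne T_qQ$, that $\mathcal D_q$ has codimension at least two, and that $v_q\notin\mathcal D_q$. In this case we have proved only the reduction to the slice and the finite test at generic configurations. Proposition 5.2 limits what a closed criterion could look like, but special classes of connections may admit one. It would also be useful to lower the bound in Proposition 4.4, and to determine what $\mathfrak k_q$ implies about controllability at nonzero velocity.
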